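# Exact entropy–information trade-off in adiabatic feedback control of Anosov systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hamiltonian system with mixing Anosov energy shells, driven through one slowly varying parameter by an arbitrary controller. Under an observability condition on the control force we find, to leading order in the adiabatic limit, the least information needed to guide the entropy and the parameter along a prescribed path. This gives the fastest negentropy production at every information rate, in terms of equilibrium fluctuations. Apart from a degenerate case, it exceeds the limit of Allahverdyan and Saakian already at a finite information rate. For exponentially mixing shells it obeys a square-root law at low rates.

---

*Introduction.* How much order can be bought with a given amount of information? The question goes back to Maxwell and Szilard. Its general answer is an inequality: the entropy reduction gained through feedback is at most the information acquired [1, 2]. This inequality takes no account of how fast the control parameter can move. Sharper relations between performance and information rate are known mainly for stochastic systems [3–6].

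Allahverdyan and Saakian [7] posed the problem for an isolated ergodic Hamiltonian system $H(z,R)$ whose parameter obeys $|\dot R|\le\epsilon$. Averaging over the energy shell, they obtained for the microcanonical entropy
$$-\dot S\le\epsilon\,\langle|\Delta|\rangle,\qquad \Delta=\beta\,[\partial_RH-\langle\partial_RH\rangle],\tag{1}$$
where $\beta$ is the inverse temperature. They also found how the rate drops when only a given function of the state is observed. In that treatment the feedback law has no memory, and it is fixed before the limit $\epsilon\to0$ is taken. It leaves open what the best controller achieves at a given small $\epsilon$, and how many bits it needs.

In a chaotic system there are reasons to expect more than (1). Small perturbations can direct a trajectory to a chosen unstable orbit and hold it there [8, 9], and the orbit can be chosen to optimize a time average [10]. Gelfreich and Turaev showed that, under slow driving, exceptional trajectories gain energy by following periodic orbits [11]. Kifer determined the probabilities of such departures from averaging for a fixed slow–fast system with hyperbolic fast motion [12].

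The information needed for control of chaos has been studied for stabilization and set invariance [13–15]. The closest result is due to Kawan [15]. He bounded from below, by an escape rate, the data rate for staying near a hyperbolic set, and showed that the bound is attained in two extreme cases.

Here we solve the problem of [7] over all controllers, for mixing Anosov shells and an observable control force. Theorem 1 gives the exact information cost, of order $1/\epsilon$, of every slow path. Theorem 2 gives the whole curve of negentropy production against information rate. The curve saturates at the largest average of $|\Delta|$ over all invariant measures, which can exceed the microcanonical average in (1) by an arbitrarily large factor. Theorem 3 describes the curve at low rates.

The proof borrows the large-deviation estimates on unstable discs from [12, 16], the comparison of data rates with open-loop probabilities from [15], targeting from [9], and Shannon's random coding [17]. The main new step is a controller that attains the lower bound at every rate, although it has a single input of vanishing speed.

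*Setup.* The phase space is a symplectic manifold of dimension $2n\ge4$, with form $\omega$ and an auxiliary Riemannian metric. The function $H(z,R)$ is $C^\infty$, and the sets $\{H\le E,\ |R|\le R_0\}$ are compact. The motion is
$$\dot z=X_H(z,R),\qquad \dot R=\epsilon f(t),\qquad |f|\le1,\tag{2}$$
where $X_H$ is the Hamiltonian vector field. A measurable function $f$ with $|f|\le 1$ is called a *protocol*. The flow at constant $R$ is called *frozen* and is denoted by $\phi_t$.

As in [7], the entropy is $S=\ln\Omega(E,R)$, where $\Omega$ is the volume of $\{H\le E\}$, and $\beta=\partial_ES$. We label energy shells $\Sigma_y$ by $y=(S,R)$. The microcanonical measure on $\Sigma_y$ is $\mathcal M_y$, and its average is $\langle\cdot\rangle_y$. Let $Y(z,R)$ be the label of the shell through $z$, and let $\Delta(z,R)$ be given by (1) on that shell. Since $\partial_RS=-\beta\langle\partial_RH\rangle$, the slow variables obey exactly
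$$\dot Y=\epsilon f(t)\,b(z,R),\qquad b=(\Delta,1).\tag{3}$$

Throughout we work in an open set $U$ of labels such that, for each $y\in U$:

**1.** The shell $\Sigma_y$ is connected and regular, and $\phi_t$ is a mixing Anosov flow on it. Its strong stable and unstable bundles are $E^s$ and $E^u$.

**2.** The control force is observable at some point $x\in\Sigma_y$: for every nonzero $\xi\in E^s(x)$, the function $t\mapsto{\rm d}\Delta(D\phi_t\xi)$, $t\ge0$, is not identically zero.

For $n=2$, assumption **2** only says that $\Delta\not\equiv0$ on the shell. Indeed, if it fails then $\Delta$ is constant on the strong stable leaves, which are dense [18].

*Definition of information.* The initial state $z_0$ is microcanonical. Every feedback scheme, whatever its memory, sensor noise or internal randomness, produces a random protocol correlated with $z_0$. We therefore call any joint law of $(z_0,f)$ with this marginal a *controller*. The information it uses is the mutual information
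$$I=I(z_0;f),$$
measured in nats. It is at most the information about $z_0$ in the measurement record, and at most the logarithm of the number of possible protocols. We prove lower bounds for $I$ and match them by causal controllers with finitely many records. So the results do not depend on which of these measures is adopted.

The answer is built from fluctuations of the frozen system. For $p\in\mathbb R^2$ put
$$\Phi_T(f,x)=\int_0^Tf(t)\,b(\phi_tx)\,{\rm d}t,\qquad Z_T(y,p)=\sup_f\big\langle e^{\,p\cdot\Phi_T(f,\cdot)}\big\rangle_y ,\tag{4}$$
$$\Lambda(y,p)=\lim_{T\to\infty}\frac1T\ln Z_T(y,p),\qquad \mathcal I(y,v)=\sup_p\,[\,p\cdot v-\Lambda(y,p)\,].\tag{5}$$
The supremum in (4) is over protocols that do not depend on $x$. Lemma 2 shows that the limit exists.

*Information cost of slow motion.* Let $y:[0,\tau]\to U$ be a Lipschitz path, let $z_0$ have law $\mathcal M_{y(0)}$, and put
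$$\mathcal A=\int_0^\tau\mathcal I\big(y(s),\dot y(s)\big)\,{\rm d}s\ \in[0,\infty].$$
A trajectory *tracks the path within $\eta$* if $|Y_t-y(\epsilon t)|\le\eta$ for all $t\le\tau/\epsilon$. A controller is *$\eta$-accurate* if this happens with probability at least $1-\eta$.

**Theorem 1.** Assume **1** and **2**.

*i)* For every $0\le A<\mathcal A$ there is $\eta>0$ such that, for all small $\epsilon$, every $\eta$-accurate controller has $I\ge A/\epsilon$. A controller with at most $e^{A/\epsilon}$ possible protocols tracks the path within $\eta$ only with a probability exponentially small in $1/\epsilon$.

*ii)* If $\mathcal A<\infty$, then for every $\eta>0$ and all small $\epsilon$ there is a causal $\eta$-accurate controller with at most $e^{(\mathcal A+\eta)/\epsilon}$ possible records. It works in rounds of duration $O(\ln\frac1\epsilon)$ and receives one message per round. If $\mathcal I(y,\dot y)\le C$ almost everywhere, each round uses at most $C+\eta$ nats per unit time.

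The next four sections contain the proof.

*Hyperbolic preliminaries.* Fix a compact set $\mathcal K\subset U$. All constants are chosen for a slightly larger compact set. The letter $K$ denotes constants that depend only on the system and on $\mathcal K$. A subscript, as in $K_r$, shows a further dependence.

Since $\phi_t$ preserves $\omega$, the bundles $E^s$ and $E^u$ are isotropic. On the shell the kernel of $\omega$ is the flow direction, so $\omega$ pairs them nondegenerately, and both have dimension $d=n-1$. The $\omega$-orthogonal complement $E^c$ of $E^s\oplus E^u$ is an invariant plane. On it $D\phi_t$ preserves $X_H$ and ${\rm d}H$, and hence grows at most linearly. The tangent space of the full phase space thus splits as $E^u\oplus E^{cs}$, where $E^{cs}=E^s\oplus E^c$ is the $\omega$-orthogonal complement of $E^s$. The splitting is continuous in $(z,R)$.

We choose the unit of time so that the least expansion of $D\phi_1$ on $E^u$ is at least $4\max(1,\|D\phi_1|E^{cs}\|)$. Write $J_t=|\det D\phi_t|E^u|$. Let $W^u(x,r)$ be the ball of radius $r$ in a strong unstable leaf, and let "vol" denote $d$-dimensional volume. We use four standard facts [19–22], for small $r$ and uniformly in $y$.

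**H1.** The conditional densities of $\mathcal M_y$ on local unstable leaves are uniformly Lipschitz and bounded above and below. Thus, for every Borel set $G$,
$$K_r^{-1}\inf_x{\rm vol}\,(G\cap W^u(x,r))\le\mathcal M_y(G)\le K_r\sup_x{\rm vol}\,(G\cap W^u(x,r)).$$

**H2** (volume lemma). Let $B_T(x,r)$ be the set of points of the shell whose orbits stay within $r$ of the orbit of $x$ during $[0,T]$. Then $K_r^{-1}\le J_T(x)\,\mathcal M_y(B_T(x,r))\le K_r$.

**H3.** There is an integer $t_r$ such that, for any $x_0,x\in\Sigma_y$, some $w\in W^u(x_0,r/8)$ satisfies ${\rm dist}(\phi_tw,\phi_tx)\le r/2$ for all $t\ge t_r$. (By mixing, one time connects any two balls of a fine cover, and this persists on nearby shells. The local product structure then gives $w$.)

**H4.** Consider a local unstable leaf and its translate, in a chart of the shell, by a vector of small length $\nu$. The holonomy between them along weak stable leaves moves points by $O(\nu)$. Its Jacobian is $1+O(\nu^{a})$ for some fixed $a>0$.

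The *slope* of a $d$-plane is the norm of the linear map $E^u\to E^{cs}$ whose graph it is. Given a small $\alpha>0$, a *disc of radius $\rho$* is a compact $d$-dimensional submanifold that is a full intrinsic ball of radius $\rho$ and whose tangent planes have slope at most $\alpha$. It need not lie in one shell. There is $r_0>0$ such that discs of radius $\rho\le r_0$ have the following properties.

**D1.** By continuity of $E^u$, a disc is a graph with small Lipschitz constant in a normal chart. Its volume lies between $K^{-1}\rho^d$ and $K\rho^d$. The intrinsic distance to its centre is at most twice the ambient distance.

**D2.** The frozen time-one map divides slopes by at least 4. So, if $\epsilon$ is small in terms of $\alpha$, the time-one map of any protocol preserves the slope bound and at least doubles lengths in a disc. The image of the disc contains a disc of radius $2\rho$ around the image of the centre. The logarithm of the Jacobian along the disc differs from $\ln J_1$ by an error that vanishes with $\alpha$ and $\epsilon$.

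**D3.** Fix $r$, and let $\alpha$ and the distance of $Y(\text{centre})$ from $y$ be small enough. Then there is $x_0\in\Sigma_y$ such that every point of $W^u(x_0,r/8)$ is as close as desired to the disc of radius $r/2$. Indeed, as these two parameters tend to zero, the graphs in D1 converge along subsequences to graphs tangent to $E^u$, and these lie in unstable leaves.

*Reduction to equilibrium fluctuations.* Divide time into blocks of length $L$, and put
$$V_k=\frac1L\int_{kL}^{(k+1)L}f(t)\,b(z_t,R_t)\,{\rm d}t .$$
By (3), the slow variables change by $\epsilon LV_k$ in block $k$. The next lemma says that, on the exponential scale, the blocks behave as independent equilibrium samples. It includes the case $\epsilon=0$, where $f$ is only a weight.

**Lemma 1.** Given $\delta\in(0,1)$, there is $r>0$ such that for every large integer $L$ one can choose $\alpha,\eta,\epsilon_0\in(0,\delta)$ with the following properties. Let $0\le\epsilon\le\epsilon_0$ and $m\ge1$, and let $f$ be any protocol.

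*i)* Let $y_k\in\mathcal K$ and $p_k\in\mathbb R^2$ for $0\le k<m$. If $\mathcal T$ is the event that $|Y_{kL}-y_k|\le\eta$ for all $k<m$, then
$$\Big\langle \mathbf 1_{\mathcal T}\,e^{L\sum_kp_k\cdot V_k}\Big\rangle_{y_0}\le\prod_ke^{\delta L(1+|p_k|)}Z_L(y_k,p_k).\tag{6}$$

*ii)* Let $y\in\mathcal K$, and let $D$ be a disc of radius $r$ whose trajectories all obey $|Y_t-y|\le\eta$ for $t\le mL$. Let $G_0,\dots,G_{m-1}\subset\Sigma_y$ be Borel sets. Then $D$ has a subset of volume at least $\prod_ke^{-\delta L}\mathcal M_y(G_k)$ whose trajectories behave as follows. For each $k$ there is $x\in G_k$ with ${\rm dist}(z_{kL+t},\phi_tx)\le\delta$ for $\delta L\le t\le L$.

*Proof.* Choose $r$ so that $Kr\le\min(\delta,r_0)$ and $\ln J_1$ varies by less than $\delta/4$ over distances $Kr$ in $(z,R)$. Take $L$ so large that $t_r\le\delta L$ and the constants $K_r$ below are absorbed in $e^{\delta L/2}$. Then take $\alpha$, $\eta$ and finally $\epsilon_0$ small. In particular, $\eta+\epsilon_0L\le r$ and the error in D2 is below $\delta/4$.

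*i)* Let $Q_k\subset\Sigma_{y_k}$ be a maximal set of points whose orbits separate pairwise by more than $r$ during $[0,L]$. On $\mathcal T$, the trajectory in block $k$ stays within $r$ of a frozen orbit on $\Sigma_{y_k}$, by continuous dependence over the fixed time $L$. Hence it stays within $2r$ of the orbit of some $x_k\in Q_k$. Call $(x_k)$ an itinerary.

Fix an itinerary and a ball $W^u(x,r)$. Let $G$ be the set of points of this ball that lie in $\mathcal T$ and have this itinerary, and pick $z\in G$. By D2, at each integer time $j\le mL$ the image of the unstable leaf contains a disc $D_j$ of radius $r_0$ centred at $z_j$.

Every $z'\in G$ stays within intrinsic distance $8r$ of $z_j$. Indeed, if this holds at time $j$, then at time $j+1$ the intrinsic distance is at most $Kr\le r_0$, so $z'_{j+1}\in D_{j+1}$. The ambient distance is at most $4r$, and D1 restores the bound $8r$.

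Thus $G$ is mapped into $D_{mL}$, whose volume is at most $K$. The Jacobian estimate gives
$${\rm vol}\,G\le K\prod_k\frac{e^{\delta L/2}}{J_L(x_k)}.$$
By H2, $1/J_L(x_k)\le K_r\mathcal M_{y_k}(B_L(x_k,r/2))$, and these balls are disjoint as $x_k$ runs over $Q_k$. For $x'$ in such a ball, $|LV_k-\Phi_L(f_k,x')|\le KrL\le\delta L$, where $f_k(t)=f(kL+t)$. Summing over itineraries and using H1 gives (6).

*ii)* Suppose that at time $kL$ we have a disc of radius $r$ in the image of $D$, and let $x\in\Sigma_y$. By D3, H3 and continuous dependence, its concentric disc of radius $r/2$ contains a point $w$ whose trajectory stays within $r$ of $\phi_tx$ for $t_r\le t\le L$, time being counted from $kL$.

By D2, at the end of the block the image contains a disc of radius $r$ centred on the trajectory of $w$. Call it the child belonging to $x$. Lengths contract backwards in time, so all trajectories that end in the child stay within $K_1r$ of $\phi_tx$ for $t_r\le t\le L$, with a fixed constant $K_1$. Their Jacobian over the block is at most $K_re^{\delta L/2}\hat J(x)$, where $\hat J(x)=J_{L-t_r}(\phi_{t_r}x)$.

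Let $Q_k\subset G_k$ be a maximal set of points whose orbits separate pairwise by more than $2K_1r$ during $[t_r,L]$. Children belonging to different points of $Q_k$ are disjoint. By maximality, H2 and invariance of $\mathcal M_y$,
$$\sum_{x\in Q_k}1/\hat J(x)\ge K_r^{-1}\mathcal M_y(G_k).$$
Iterate the construction $m$ times and pull the final discs back to $D$. Their total volume is at least
$$K^{-1}r^d\prod_kK_r^{-2}e^{-\delta L/2}\mathcal M_y(G_k),$$
which proves *ii)*. ∎

For given $y$, $\delta$ and $L$, a *type* is a pair $(f,v)$, where $f$ is a protocol on $[0,L]$ and $v\in\mathbb R^2$, such that the set
$$G(f,v)=\{x\in\Sigma_y:\ |\Phi_L(f,x)/L-v|\le\delta\}$$
has positive measure. Its *cost* is $c=-L^{-1}\ln\mathcal M_y(G(f,v))$. If Lemma 1 *ii)* is applied with this protocol and this set in block $k$, then $|V_k-v|\le K\delta$.

For an ergodic measure $\mu$ of the frozen flow, let $\chi(\mu)=\int\ln J_1\,{\rm d}\mu$ be the sum of its positive Lyapunov exponents.

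**Lemma 2.** The limit in (5) exists. For $y\in\mathcal K$, all $p$ and all large $L$,
$$\Lambda\le\frac{\ln Z_L}L+\delta(1+|p|)\le\sup_{\rm types}(p\cdot v-c)+2\delta(1+|p|)\le\Lambda+K\delta(1+|p|).\tag{7}$$
There are $\kappa>0$ and a modulus of continuity $\varpi$ such that, on $\mathcal K$,
$$|\Lambda(y,p)-\Lambda(y',p)|\le\varpi(|y-y'|)\,(1+|p|),\qquad \Lambda(y,p)\ge\kappa|p|-K.\tag{8}$$
Moreover, for every ergodic $\mu$ on $\Sigma_y$,
$$\Lambda(y,p)\ge\int|p\cdot b|\,{\rm d}\mu-\chi(\mu).\tag{9}$$

*Proof.* The function $\ln Z_T$ is Lipschitz in $T$, so it suffices to consider $T=mL$. With $\limsup T^{-1}\ln Z_T$ in place of $\Lambda$, the first inequality in (7) is (6) at $\epsilon=0$. For the second, cover the range of $\Phi_L/L$ by $K\delta^{-2}\le e^{\delta L}$ balls of radius $\delta$. With $\liminf$ in place of $\Lambda$, the third follows from Lemma 1 *ii)* at $\epsilon=0$ and H1, on repeating one type in all blocks. Since $\delta$ is arbitrary, the limit exists.

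Nearby shells are related by diffeomorphisms close to the identity. Hence $|\ln Z_L(y,p)-\ln Z_L(y',p)|\le K_L|y-y'|(1+|p|)$. Together with (7) this gives the first part of (8).

For (9), take a $\mu$-typical point $x$ and put $f(t)={\rm sign}\,[p\cdot b(\phi_tx)]$. Restrict the average in (4) to $B_T(x,r)$, apply H2, and let $T\to\infty$ and then $r\to0$.

Finally take $\mu=\mathcal M_y$. By **2** the function $\Delta$ is not constant, so $\langle|p\cdot b|\rangle_y\ge\kappa|p|$ by compactness. This gives the second part of (8). ∎

The function $\Lambda$ is convex and even in $p$, and $0\le\Lambda\le K|p|$. So $\mathcal I$ is nonnegative, convex in $v$, lower semicontinuous, and infinite for $|v|>K$.

We shall also need that a slight slowing down leaves room for corrections. Let $0<\lambda<1$, write $\varpi=\varpi(|y-y'|)$, and suppose $|w|+\varpi\le\lambda\kappa$. Then
$$\mathcal I\big(y',(1-\lambda)v+w\big)\le(1-\lambda)\,\mathcal I(y,v)+K\lambda.\tag{10}$$
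Indeed, by (8),
$$p\cdot[(1-\lambda)v+w]\le(1-\lambda)[\mathcal I(y,v)+\Lambda(y',p)]+\varpi+\lambda\kappa|p|,$$
and $\lambda\kappa|p|\le\lambda\Lambda(y',p)+K\lambda$.

*Construction of the controller.* A round begins with a short excursion of $R$, of amplitude $O(\epsilon)$, and continues with a prescribed protocol. Chaos amplifies the excursion, and a small fraction of excursions produce the desired rare fluctuation. The message names one of them.

**Lemma 3.** There are an open set $\mathcal O$ of pairs $(z,R)$, a number $r_1>0$, and finitely many families $(g_1,\dots,g_d)$ of smooth functions, compactly supported in $t>0$ and with $\sum_i|\dot g_i|\le1$, such that:

*i)* Every shell $\Sigma_y$, $y\in\mathcal K$, has a point $x_y$ whose $r_1$-neighbourhood in $(z,R)$ lies in $\mathcal O$.

*ii)* To each initial condition in $\mathcal O$ belongs a family with the following property. Apply $f=\sum_ia_i\dot g_i$, $|a|\le1$, up to time $t_1=\lceil2\log_2(1/\epsilon)\rceil$. For given $\alpha,r$ and all small $\epsilon$, uniformly on $\mathcal O$, the image of the map $a\mapsto z_{t_1}$ contains a disc of radius $r$. The Jacobian of this map is at most $e^{Kt_1}$.

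*Proof.* Take $x$ as in **2** and a basis $\xi_1,\dots,\xi_d$ of $E^s(x)$. The functions ${\rm d}\Delta(D\phi_t\xi_j)$ are linearly independent. So there are $g_i$, supported in some interval $(0,t_0)$ with $t_0$ an integer, for which the matrix
$$M_{ij}=\int g_i(t)\,{\rm d}\Delta(D\phi_t\xi_j)\,{\rm d}t$$
is invertible. Rescale them so that $\sum_i|\dot g_i|\le1$.

Let $\Psi(u)$ be the state at time $t_0$ under $R(t)=R+\sum_iu_ig_i(t)$. Variation of constants and invariance of $\omega$ give
$$\partial_i\Psi(0)=\int g_i(t)\,D\phi_{t_0-t}X_{\partial_RH}(\phi_tx)\,{\rm d}t,\qquad \omega\big(\partial_i\Psi(0),D\phi_{t_0}\xi_j\big)=\pm M_{ij}/\beta .$$
Hence $D\Psi(0)$ is injective and its image is transverse to $E^{cs}$. This holds uniformly for initial conditions in a neighbourhood of $(x,R)$, and nearby shells pass close to $x$. Compactness of $\mathcal K$ yields $\mathcal O$, $r_1$ and the finite collection of families.

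Now put $u=\epsilon a$. At time $t_0$ the states form a manifold of slope at most $K$ that contains an intrinsic ball of radius $\epsilon/K$. From then on $R$ is constant and independent of $a$. After $K_\alpha$ more time units we have a disc of radius at least $\epsilon/K_\alpha$. By D2 the radius then doubles at each step, and it reaches $r$ before time $t_1$. The Jacobian bound follows from Gronwall's inequality. ∎

**Lemma 4.** Let $\delta>0$. For all small $\epsilon$ there is a duration $\ell$, of order $\ln(1/\epsilon)$, such that for every $C\ge0$ there is a list of at most $e^{\ell(C+\delta)}$ protocols on $[0,\ell]$ with the following property. If $(z_0,R_0)\in\mathcal O$, $Y_0\in\mathcal K$ and $\mathcal I(Y_0,v)\le C$, then some protocol of the list gives
$$(z_\ell,R_\ell)\in\mathcal O,\qquad |Y_\ell-Y_0-\epsilon\ell v|\le\epsilon\ell\delta.\tag{11}$$

*Proof.* It suffices to prove this with $K\delta$ in place of $\delta$, and for $\delta\le r_1/6$. Take $r,L,\alpha,\eta$ from Lemmas 1 and 2, and put
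$$m=\lceil t_1/\delta\rceil,\qquad \ell=t_1+(m+1)L,$$
so that $t_1\le\delta\ell$.

Split the admissible triples $(z_0,R_0,v)$ into classes. Within a class, $Y_0$ varies by at most $\eta/2$, $v$ varies by at most $\delta$, and one family of Lemma 3 serves. The number of classes is bounded independently of $\epsilon$ and $C$. Fix a class, and let $(y,v)$ be the slow variables and the velocity of one of its members.

We first choose the prescribed protocol. By (5) and (7), for all $p$,
$$p\cdot v-C-2\delta\le\sup_{{\rm types}\ (f,v')}(p\cdot v'-c)+2\delta|p| .$$
By convex duality, $(v,C+2\delta)$ lies in the closed convex hull of the points $(v'+e,c')$ with $|e|\le2\delta$ and $c'\ge c$. By Carathéodory's theorem there are four types and probability weights $w_i$ such that
$$\Big|\sum_iw_iv_i-v\Big|\le3\delta,\qquad\sum_iw_ic_i\le C+3\delta .$$
After time $t_1$, use type $i$ in $\lfloor w_im\rfloor$ blocks. In the rest of the first $m$ blocks use $f=0$ and $G_k=\Sigma_y$. In the last block use $f=0$, and let $G_m$ be the preimage under $\phi_L$ of the $\delta$-ball around $x_y$.

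Take any initial condition of the class, and choose $a$ uniformly in the unit ball. Lemma 1 *ii)* applies to the disc of Lemma 3, because $Y$ moves by at most $K\epsilon\ell<\eta/2$ during the round. Divide the resulting volume by the Jacobian bound $e^{Kt_1}\le e^{K\delta\ell}$. We find that, with probability at least
$$q=e^{-\ell(C+K\delta)},$$
the velocity estimate in (11) holds with $K\delta$, and the trajectory ends within $3\delta\le r_1/2$ of $x_y$. Call such a value of $a$ good for this initial condition.

Next choose a net among the initial conditions of the class. Make it so fine that, under a common protocol, each trajectory stays within $e^{-\ell}\le\epsilon^2$ of the trajectory of a net point. By Gronwall's inequality $e^{K\ell}$ points suffice. Draw $\lceil(K\ell+1)/q\rceil$ independent values of $a$. The probability that some net point has no good value is at most $e^{K\ell}e^{-K\ell-1}<1$.

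Hence there is a choice that serves every net point. After an increase of $K$ it serves the whole class. The union of these lists over the classes has at most $e^{\ell(C+K\delta)}$ members. ∎

*Proof of Theorem 1.* Let $\mathcal K$ be a compact neighbourhood of the path.

*i)* Take $A<A'<\mathcal A$. There is a step function $p(s)$ with
$$\int_0^\tau[\,p\cdot\dot y-\Lambda(y,p)\,]\,{\rm d}s>A'.$$
To obtain it, restrict the supremum in (5) to increasing finite sets that contain $0$ and have dense union, and use monotone convergence. Then approximate a measurable maximizer by step functions.

Fix any protocol, and apply (6) with $m=\lfloor\tau/\epsilon L\rfloor$, $y_k=y(\epsilon kL)$ and $p_k=p(\epsilon kL)$. The sum $\epsilon L\sum_kp_k\cdot V_k$ telescopes on each step of $p$. If the trajectory tracks the path within $\eta$, this sum is therefore at least $\int p\cdot\dot y\,{\rm d}s-K_p(\eta+\epsilon L)$, with a constant depending on $p$ and on the path. By (7) and (8), $\epsilon$ times the logarithm of the right side of (6) is at most $\int\Lambda(y,p)\,{\rm d}s+K_p\delta+o(1)$.

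Choose $\delta$, then $L$, then $\eta$. Markov's inequality shows that, for small $\epsilon$, every fixed protocol tracks the path with probability at most $e^{-A'/\epsilon}$. A union bound gives the second claim of *i)*.

For the first claim, note that tracking has probability at least $1-\eta$ under the joint law of $(z_0,f)$, and at most $e^{-A'/\epsilon}$ under the product of the marginals. Data processing for relative entropy [17] gives
$$I\ge(1-\eta)A'/\epsilon-\ln2 .$$
This exceeds $A/\epsilon$ when $\eta$ and $\epsilon$ are small.

*ii)* Take a small $\lambda>0$, and apply Lemma 4 with $\delta=\lambda\kappa/2$. Hold $R$ fixed until the first integer time at which the state is in $\mathcal O$. By mixing, this time is at most $\ell$ with probability tending to one. If it is not, do nothing. This stage has at most $\ell+2$ outcomes.

Put $h=\epsilon\ell$ and $s_j=(1-\lambda)jh$. Let $Y^{(j)}$ be the slow variables at the start of round $j$, and let $e_j=Y^{(j)}-y(s_j)$. Suppose that the state is in $\mathcal O$ and $|e_j|\le h\delta$, as is the case for $j=0$.

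The velocity $v_j=[y(s_{j+1})-Y^{(j)}]/h$ is the average of $(1-\lambda)\dot y(s)-e_j/h$ over $[s_j,s_{j+1}]$. On this interval $|Y^{(j)}-y(s)|=O(h)$, which tends to zero. So (10) and convexity give
$$\mathcal I(Y^{(j)},v_j)\le C_j\equiv\frac1h\int_{s_j}^{s_{j+1}}\mathcal I(y,\dot y)\,{\rm d}s+K\lambda .$$
The numbers $C_j$ are known in advance. The message of round $j$ names the first protocol in the list for $C_j$ that achieves (11) with $v=v_j$. The next round then starts in $\mathcal O$ with $|e_{j+1}|\le h\delta$.

The trajectory tracks the path within $O(\lambda+h)$. The logarithm of the number of records is at most
$$\ln(\ell+2)+\sum_j\ell(C_j+\delta)\le\frac{\mathcal A+O(\lambda)+o(1)}\epsilon .$$
If $\mathcal I\le C$ along the path, then $C_j\le C+K\lambda$. Taking $\lambda$ small completes the proof. ∎

*Fastest negentropy production.* Fix the initial shell $y\in U$. Let
$$\gamma_{\epsilon,\tau}(C)=\frac1\tau\,\sup\big\{\mathbb E[S_0-S_{\tau/\epsilon}]\ :\ I\le C\tau/\epsilon\big\}$$
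be the largest entropy reduction per unit of slow time at information rate $C$. Put
$$\psi(\theta)=\Lambda\big(y,(-\theta,0)\big)=\lim_{T\to\infty}\frac1T\sup_f\ln\Big\langle e^{\,\theta\int_0^Tf(t)\Delta\circ\phi_t\,{\rm d}t}\Big\rangle,$$
$$\Gamma(C)=\inf_{\theta>0}\frac{C+\psi(\theta)}\theta,\qquad \Gamma_\infty=\max_\mu\int|\Delta|\,{\rm d}\mu ,\tag{12}$$
where $\mu$ runs over the invariant probability measures on $\Sigma_y$.

**Theorem 2.** Assume **1** and **2**.

*i)* For $0\le C<\infty$, both $\limsup_{\epsilon\to0}\gamma_{\epsilon,\tau}(C)$ and $\liminf_{\epsilon\to0}\gamma_{\epsilon,\tau}(C)$ tend to $\Gamma(C)$ as $\tau\to0$.

*ii)* If $\mu$ is ergodic and $C\ge\chi(\mu)$, then $\Gamma(C)\ge\int|\Delta|\,{\rm d}\mu$. For $C\ge\sup_\mu\chi(\mu)$ one has $\Gamma(C)=\Gamma_\infty$. This is also the optimal rate when the information is unrestricted.

*iii)* $\Gamma_\infty>\langle|\Delta|\rangle$, unless $|\Delta|$ has the same time average on all periodic orbits.

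*Proof.* *i)* Let $F=\theta(S_0-S_{\tau/\epsilon})/\epsilon$, regarded as a function of $(z_0,f)$. The variational inequality for relative entropy gives
$$\mathbb EF\le I+\sup_f\ln\langle e^{F(\cdot,f)}\rangle .$$
For small $\tau$, every trajectory stays within the distance $\eta$ of Lemma 1 from $y$. By (6) and (7), the last term is at most $(\tau/\epsilon)[\psi(\theta)+K\delta(1+\theta)]+K\theta L$. Since $\delta$ and $\theta$ are arbitrary, the upper bound follows.

The function $j(a)=\min_u\mathcal I(y,(-a,u))$ is convex and lower semicontinuous, and its conjugate is $\psi$. So $j(a)=\sup_\theta[\theta a-\psi(\theta)]$. As $\psi\ge0$, this gives $j(\Gamma(C'))\le C'$ for all $C'\ge0$.

Let $C'<C$, and choose $v$ with first component $-\Gamma(C')$ and $\mathcal I(y,v)\le C'$. By (10), for small $\lambda$ and then small $\tau$, the path $y+(1-\lambda)sv$ has cost rate at most $C'+K\lambda<C$. Theorem 1 *ii)* realizes it with any accuracy. The function $\Gamma$ is concave, hence continuous for $C>0$, and the lower bound follows. For $C=0$ take $f=0$ and use $\Gamma(0)=0$, which is proved independently in Theorem 3.

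*ii)* By (9), $\psi(\theta)\ge\theta\int|\Delta|\,{\rm d}\mu-\chi(\mu)$. This gives the first claim. The maximum in (12) is attained at an ergodic measure, so $\Gamma(C)\ge\Gamma_\infty$ for $C\ge\sup_\mu\chi(\mu)$.

Conversely, given $\delta$, for large $L$ the average of $|\Delta|$ over any frozen orbit of length $L$ is at most $\Gamma_\infty+\delta$. Otherwise a limit of empirical measures would exceed the maximum. When $\tau$ and $\epsilon$ are small, every driven trajectory is close to a frozen orbit on $\Sigma_y$ in each block. By (3), no controller exceeds $\Gamma_\infty$ in the limit.

*iii)* The measure $\mathcal M_y$ is the equilibrium state of the Hölder potential $\varphi=-\partial_t\ln J_t|_{t=0}$ [20]. If it also maximizes $\int|\Delta|\,{\rm d}\mu$, it is the equilibrium state of $\varphi+|\Delta|$. Two Hölder potentials with the same equilibrium state differ by a constant plus a derivative along the flow [21]. Then $|\Delta|$ has the same average on all periodic orbits. ∎

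By Pesin's formula, $\chi(\mathcal M_y)$ is the Kolmogorov–Sinai entropy. An information rate equal to this entropy therefore always suffices to reach the value (1).

*Low information rates.* Write $\Delta_t=\Delta\circ\phi_t$ and $N(t)=\langle\Delta\,\Delta_t\rangle$. The shell is *exponentially mixing* if the correlation at time $t$ of any two Lipschitz functions is at most $Ke^{-c_0t}$ times the product of their Lipschitz norms, with $c_0>0$. Under **1** this always holds for $n=2$ [23]. For any $n$ it holds for contact flows, such as geodesic flows in negative curvature [22]. In the exponentially mixing case, let $\hat N(\nu)=\int N(t)e^{i\nu t}\,{\rm d}t$ be the power spectrum.

**Theorem 3.** Assume **1** and **2**.

*i)* $\Gamma(0)=0$. A path has $\mathcal A=0$ if and only if $S$ is constant on it and $|{\rm d}R/{\rm d}s|\le1$ almost everywhere.

*ii)* If the shell is exponentially mixing, then as $C\to0$
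$$\Gamma(C)=\sigma\sqrt{2C}\,[1+o(1)],\qquad \sigma^2=\lim_{T\to\infty}\frac1T\sup_f\int_0^T\!\!\int_0^Tf(t)f(s)N(t-s)\,{\rm d}t\,{\rm d}s.\tag{13}$$
Here $\frac8{\pi^2}\max\hat N\le\sigma^2\le\max\hat N$. If the spectrum is largest at zero frequency, then $\sigma^2=\int N(t)\,{\rm d}t$.

*Proof.* Call a probability density $\rho$, taken relative to $\mathcal M_y$, *regular* if $\ln\rho$ is $K$-Lipschitz along unstable leaves. We first show, by the usual thickening argument, that
$$|\langle\rho\;g\circ\phi_t\rangle-\langle g\rangle|\le\zeta(t)\,\|g\|_{C^1},\qquad\zeta(t)\to0,\tag{14}$$
for all regular $\rho$, with exponential decay of $\zeta$ in case *ii)*.

Assume $\langle g\rangle=0$. By H1 and a partition of unity, $\rho\mathcal M_y$ is a mixture, of bounded total weight, of measures on local unstable leaves with compactly supported densities of Lipschitz norm at most one. Translate such a measure transversally by a vector of length at most $\nu$. By H4, the integral of $g\circ\phi_t$ changes by at most $K\nu^a\|g\|_{C^1}$, for all $t\ge0$.

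Averaging the translates with a smooth weight gives a density on the shell with Lipschitz norm at most $K\nu^{-K}$. Mixing is uniform on bounded sets of Lipschitz functions, because they are precompact in $L^2$. This proves (14). In case *ii)* take $\nu=e^{-c't}$ with small $c'>0$; after decreasing $c_0$, we have $\zeta(t)\le Ke^{-c_0t}$.

Fix a protocol and $0<\theta\le1$, and let $F(T)=\ln\langle\exp\theta\int_0^Tf(t)\Delta_t\,{\rm d}t\rangle$. For $0<u\le T$, shifting time by $T-u$ gives, for almost every $T$,
$$F'(T)=\theta f(T)\,\frac{\langle\rho\,\Delta_ue^{\theta X}\rangle}{\langle\rho\,e^{\theta X}\rangle},\qquad X=\int_0^uf(T-u+s)\,\Delta_s\,{\rm d}s.\tag{15}$$
Here $\rho$ is proportional to $\exp\theta\int_{u-T}^0f(T-u+s)\Delta_s\,{\rm d}s$. It is regular, since unstable leaves contract exponentially backwards in time. Also $|X|\le Ku$.

*i)* For $\theta u\le1$, (14) and (15) give $|F'|\le K\theta[\zeta(u)+\theta u]$. Hence $\psi(\theta)=o(\theta)$, and $\Gamma(0)=0$.

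It also follows that, for $v=(v_S,v_R)$ with $v_S\ne0$,
$$\mathcal I(y,v)\ge\sup_{\theta>0}\,[\theta|v_S|-\psi(\theta)]>0 .$$
Finally, Jensen's inequality with $f=\pm1$ gives $\Lambda(y,p)\ge|p_2|$, with equality for $p_1=0$. So $\mathcal I(y,(0,v_R))$ vanishes for $|v_R|\le1$ and is infinite otherwise.

*ii)* Put $u'=c_0^{-1}\ln(1/\theta)$ and $u=Mu'$, with $M$ a large constant. We estimate $\langle\rho\,\Delta_s\Delta_u\rangle$ in two ranges.

For $u-s\le u'$, apply (14) at time $s$ to $g=\Delta\,\Delta_{u-s}$, whose $C^1$ norm is at most $K\theta^{-K}$. For large $M$ this gives $\langle\rho\,\Delta_s\Delta_u\rangle=N(u-s)+O(\theta^2)$.

For $u-s\ge u'$, write $\Delta=(\Delta+K)-K$ with $\Delta+K\ge1$. This expresses $(\rho\circ\phi_{-s})\Delta$ as a combination of two regular densities with bounded coefficients. By (14), $|\langle\rho\,\Delta_s\Delta_u\rangle|\le Ke^{-c_0(u-s)}$, and the same bound holds for $N(u-s)$.

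Moreover, $\langle\rho\,\Delta_u\rangle=O(\theta^2)$. Expanding the exponentials in (15), we get, uniformly in $f$ and $T\ge u$,
$$F'(T)=\theta^2f(T)\int_0^TN(T-s)f(s)\,{\rm d}s+O(\theta^3\ln^2\theta).$$
Integrate over $T$ and take the supremum over $f$. It follows that the limit defining $\sigma^2$ exists and that
$$\psi(\theta)=\tfrac12\sigma^2\theta^2+O(\theta^3\ln^2\theta).$$

Plancherel's identity gives $\sigma^2\le\max\hat N$. The protocol $f=1$ gives $\sigma^2\ge\hat N(0)$. Since $\hat N\ge0$, a square wave of frequency $\nu$ gives $\sigma^2\ge\frac8{\pi^2}\hat N(\nu)$. In particular $\sigma>0$.

The ratio $\psi(\theta)/\theta$ is nondecreasing, so only small $\theta$ matter in (12) as $C\to0$. Minimizing $C/\theta+\sigma^2\theta/2$ gives (13). ∎

Thus the ordinary adiabatic processes are exactly the paths of zero cost. Any path on which the entropy changes needs at least of order $1/\epsilon$ nats, whereas the entropy change itself is of order one.

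*Examples.* Consider a particle on a closed connected surface of negative curvature, with a potential of controlled strength:
$$H=\tfrac12|\mathbf p|^2+R\,V(\mathbf q).$$
Let $V$ be smooth and nonconstant, with zero mean over the surface. For $E>0$ and small $|R|/E$, the shells are Anosov by structural stability. They are also mixing. Otherwise the flow would have a closed cross-section [18, 19], on which the exact form $\omega$ would be an area form. Assumption **2** holds because $n=2$. So all three theorems apply.

Here $\Omega$ is proportional to $E$ and $\Delta=V/E$, so entropy reduction is the same as cooling. Take curvature $-1$ and the shell with $R=0$. Let $V=V_0-a$, where $0\le V_0\le1$ equals one on a closed geodesic and has a small mean $a$. Then
$$\langle|\Delta|\rangle\le\frac{2a}E,\qquad\Gamma_\infty\ge\frac{1-a}E .$$
The optimal cooling rate exceeds (1) by a factor of at least $(1-a)/2a$, which is arbitrarily large. Every ergodic measure has $\chi=\sqrt{2E}$. So the full rate is reached with $\sqrt{2E}$ nats per unit time, however small $a$ is.

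*In conclusion*, for mixing Anosov shells and an observable control force, the information that slow feedback needs is given by the Legendre transform (5) of equilibrium fluctuations. Its zero set is the usual adiabatic invariance of the entropy. Its level sets give the trade-off (12), which saturates at $\Gamma_\infty$ and, under exponential mixing, starts as the square root (13).

The proofs use uniform hyperbolicity and do not cover systems with mixed phase space. They also take $\epsilon\to0$ at a fixed information rate. They leave open the regime $C\sim\epsilon^2$, where the rate $\epsilon\sigma\sqrt{2C}$ would become comparable with the bound $C$ of [1].
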